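# Sharp Dependence of $K$-Mappings on Their Weights in Hilbert and Banach Spaces

Claude

*Autonomous unpublished manuscript*

We determine, uniformly in $N$, how much the $K$-mapping of $N$ nonexpansive mappings with a common fixed point can change when its weights are changed. Suppose that the log-odds of each weight change by at most $\Delta>0$. In a Hilbert space of dimension at least two, the worst-case change within unit distance of a common fixed point is exactly $2\tanh(\Delta/4)$ for reflected projections, $2\sqrt{\tanh(\Delta/2)}$ for reflected proximal mappings, and $2$ for arbitrary nonexpansive mappings. For the last class and any two weight vectors, the worst-case change is comparable to the total variation distance between two Bernoulli product measures. This comparison holds in an infinite-dimensional Banach space if and only if its modulus of convexity is of power type $2$. We find the sharp Hölder exponents in infinite-dimensional $L_q$, $1<q<\infty$, and show that uniformly convex renormings can destroy these estimates. We also obtain stability estimates for the iterative method of Singthong and Suantai.

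## 1. Introduction

Throughout, $X$ is a real Banach space and $H$ a real Hilbert space, both of dimension at least two. Consider nonexpansive (that is, $1$-Lipschitz) self-mappings $T_1,\dots,T_N$ of a closed convex set $C\subset X$.

The averaging of a mapping with the identity goes back to Mann [1] in 1953. In 1999, Atsushiba and Takahashi [2] combined a finite family into one $W$-mapping. In 2009, Kangtunyakarn and Suantai [3] proposed instead the *$K$-mapping* with weights $\lambda\in[0,1]^N$:
$$U_0=I,\qquad U_j=\lambda_jT_jU_{j-1}+(1-\lambda_j)U_{j-1},\qquad K_\lambda=U_N. \tag{1.1}$$
We call $x_j=U_jx$ the *$\lambda$-orbit* of $x$. Since the $T_j$ may repeat, (1.1) includes arbitrarily long runs of the Mann, relaxed projection and relaxed proximal iterations.

In 2010, Singthong and Suantai [4], building on Marino and Xu [5], proved strong convergence in $H$ of
$$y_n=\beta_nx_n+(1-\beta_n)K_{\lambda^{(n)}}x_n,\qquad x_{n+1}=P_C\big(\alpha_n\gamma f(x_n)+(I-\alpha_nA)y_n\big), \tag{1.2}$$
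where $f$ is a contraction, $A$ is strongly positive, and the $T_j$ have a common fixed point. They control the varying weights by a continuity lemma [4, Lemma 1.8] and by its quantitative form [4, (2.6)], taken from [3]:
$$\|K_\lambda x-K_\mu x\|\le M\sum_{j=1}^N|\lambda_j-\mu_j|. \tag{1.3}$$

For nonlinear families we know of no earlier improvement on the $\ell_1$ norm in (1.3). Kobayashi [6] and Vigeral [7] compared two step sequences for a single operator, but their bounds do not vanish as $\mu\to\lambda$. Cominetti, Soto and Vaisman [8] used Bernoulli sums to bound the residual of a single mapping. Reem and Censor [9] studied boundedness of perturbed products of relaxed projections.

Two linear cases follow from classical arguments. For affine mappings, $K_\lambda$ is the expectation of a random product. For projections onto subspaces, $K_\lambda$ is bounded and holomorphic in $\lambda$, so the Schwarz–Pick lemma applies. Neither argument is available for nonlinear mappings.

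In this paper we find how far (1.3) can be improved when there is a common fixed point. Define
$$\Omega_X(\lambda,\mu)=\sup\|K_\lambda x-K_\mu x\|, \tag{1.4}$$
where the supremum is over all $C$, all families with a common fixed point $x^*$, and all $x\in C$ with $\|x-x^*\|\le1$. We normally translate so that $x^*=0$. Clearly $\Omega_X\le2$, and $\Omega_X$ satisfies the triangle inequality. For $1\le p\le\infty$ and $0<t\le1/2$, put
$$\omega_{X,p}(t)=\sup\{\Omega_X(\lambda,\mu):\ N\ge1,\ \lambda,\mu\in[\tfrac14,\tfrac34]^N,\ \|\lambda-\mu\|_p\le t\}.$$
The example $N=1$, $T_1=-I$ shows that $\omega_{X,p}(t)\ge2t$. We write $p'$ for the conjugate exponent. Let $\mathbb P_\lambda$ be the law of $N$ independent Bernoulli variables with means $\lambda_j$, and put
$$V(\lambda,\mu)=\tfrac12\sum_{\sigma\in\{0,1\}^N}|\mathbb P_\lambda(\sigma)-\mathbb P_\mu(\sigma)|.$$

Theorem 2.1 shows that, for projections and proximal mappings in $H$, errors in the weights do not accumulate, however long the product is. Theorems 2.2–2.5 treat general nonexpansive mappings. In infinite-dimensional $L_q$ with $2<q<\infty$, for example, the dependence on the weights is $\ell_p$-Lipschitz exactly when $p\le q'$, but it is uniformly continuous exactly when $p\le2$. An equivalent norm on $\ell_q$ with the same power type of convexity moves the second threshold to $q'$.

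We shall use the modulus of convexity
$$\delta_X(\varepsilon)=\inf\{1-\tfrac12\|u+w\|:\ \|u\|,\|w\|\le1,\ \|u-w\|\ge\varepsilon\},\qquad 0\le\varepsilon\le2.$$
It is of *power type $q$* if $\delta_X(\varepsilon)\ge c\varepsilon^q$ for some $c>0$. The following facts are standard [10, Section 1.e]. The infimum may be taken over unit vectors, $\delta_X(\varepsilon)/\varepsilon$ is nondecreasing, and $\delta_H(\varepsilon)\ge\varepsilon^2/8$. For $1<q<\infty$, the space $L_q$ has power type $\max\{2,q\}$.

Three lemmas will be needed. The first combines the proof of (1.3) with the classical estimate of Groetsch [11].

**Lemma 1.1.** *Let $T_j0=0$ for all $j$, let $x_j$ be the $\lambda$-orbit of $x$, and put $r_j=\|T_jx_{j-1}-x_{j-1}\|$. Then $r_j\le2\|x\|$, and*

(i) *$\|K_\lambda x-K_\mu x'\|\le\|x-x'\|+\sum_j|\lambda_j-\mu_j|r_j$ for all $x'\in C$;*

(ii) *if $\|x\|\le1$, then $\sum_j\min\{\lambda_j,1-\lambda_j\}\delta_X(r_j)\le1/2$;*

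(iii) *if $X=H$, then $\sum_j\lambda_j(1-\lambda_j)r_j^2\le\|x\|^2-\|K_\lambda x\|^2$.*

*Proof.* The norms $\|x_j\|$ are nonincreasing, so $r_j\le2\|x\|$. The nonexpansive mapping $(1-\mu_j)I+\mu_jT_j$ sends $x_{j-1}$ to a point at distance $|\lambda_j-\mu_j|r_j$ from $x_j$. Induction gives (i).

If $0<R=\|x_{j-1}\|\le1$, then
$$R-\|x_j\|\ge2\min\{\lambda_j,1-\lambda_j\}R\,\delta_X(r_j/R)\ge2\min\{\lambda_j,1-\lambda_j\}\delta_X(r_j).$$
In $H$ we have $\|x_j\|^2\le\|x_{j-1}\|^2-\lambda_j(1-\lambda_j)r_j^2$. Summation gives (ii) and (iii). □

For $\lambda,\mu\in[0,1]^N$, write $d_j=|\lambda_j-\mu_j|$, $m_j=(\lambda_j+\mu_j)/2$ and $v_j=m_j(1-m_j)$, and put
$$\rho=\max\Big\{\sum_jd_jt_j:\ 0\le t_j\le1,\ \sum_jv_jt_j^2\le1\Big\},\qquad\bar\rho=\min\{1,\rho\}. \tag{1.5}$$
The next lemma uses the familiar splitting into an $\ell_1$ part and an $\ell_2$ part; compare [12]. For related estimates of $V$, see [13].

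**Lemma 1.2.** *There is an index set $D$, containing every $j$ with $d_j=0$, such that*
$$\sum_{j\in D}d_j\le\rho,\qquad\sum_{j\notin D}d_j^2/v_j\le\rho^2,\qquad d_j\le\rho v_j\quad(j\notin D).$$
*Moreover, $V(\lambda,\mu)\le2\bar\rho$. In particular, $V(\lambda,\mu)\le5\|\lambda-\mu\|_2$ for weights in $[1/4,3/4]$.*

*Proof.* Discard the indices with $d_j=0$; for the others $v_j>0$. If $\sum v_j\le1$, let $D$ contain all indices. Otherwise choose $\kappa>0$ so that $t_j=\min\{1,d_j/(\kappa v_j)\}$ satisfies $\sum v_jt_j^2=1$. Since $d_j\ge\kappa v_jt_j$, we have $\rho\ge\sum d_jt_j\ge\kappa$. Take $D=\{j:t_j=1\}$. Outside $D$ we have $d_j=\kappa v_jt_j$, and the three inequalities follow.

The coordinates in $D$ contribute at most $\rho$ to $V$. On the remaining coordinates, the relative entropies of $\mathbb P_\lambda$ and $\mathbb P_\mu$ with respect to $\mathbb P_m$ are at most $\sum_{j\notin D}d_j^2/(4v_j)\le\rho^2/4$. Pinsker's inequality gives $V\le\rho+2\sqrt{\rho^2/8}\le2\rho$. Also $V\le1$. The last assertion follows from $\rho^2\le\sum d_j^2/v_j$ and $v_j\ge3/16$. □

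**Lemma 1.3.** *Identify the Euclidean plane with $\mathbb C$, and let the $T_j$ be rotations about $0$.*

(i) *For all $\lambda,\mu\in[0,1]^N$, the rotations can be chosen so that $\bar\rho/4\le|K_\lambda1-K_\mu1|\le2V(\lambda,\mu)$.*

(ii) *Let $\lambda_j=w_N$ and $\mu_j=w_N'$ for all $j$, where $N(w_N-w_N')^2\to\infty$. If every angle is $\pi/(N|w_N-w_N'|)$, then $|K_\lambda1-K_\mu1|\to2$.*

*Proof.* Put $z(w,\theta)=1-w+we^{i\theta}$. For $|\theta|<\pi$,
$$1-w(1-w)\theta^2\le|z|^2\le1,\qquad\partial_w\arg z=\frac{\sin\theta}{|z|^2}. \tag{1.6}$$
For angles $\theta_j$ we have $K_\lambda1=\prod_jz(\lambda_j,\theta_j)=\sum_\sigma\mathbb P_\lambda(\sigma)e^{i\langle\theta,\sigma\rangle}$. This gives the upper bound in (i).

Let $(t_j)$ attain (1.5), and take $\theta_j=\operatorname{sgn}(\lambda_j-\mu_j)\,t_j/(2\max\{1,\rho\})$. Concavity gives $\lambda_j(1-\lambda_j)\le2v_j$, so $|K_\lambda1|^2\ge1/2$. Since $|\theta_j|\le1/2$, (1.6) shows that the difference $\Phi$ of the arguments of $K_\lambda1$ and $K_\mu1$ lies in $[\frac{23}{48}\bar\rho,\frac8{15}\bar\rho]$. Hence $|K_\lambda1-K_\mu1|\ge2^{-1/2}\sin\Phi\ge\bar\rho/4$.

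In (ii), the common angle satisfies $N\theta^2\to0$. By (1.6), both moduli tend to $1$ and the difference of the arguments tends to $\pi$. □

## 2. Main Results

The *proximal mapping* of a proper lower semicontinuous convex function $g$ on $H$ is $J=(I+\partial g)^{-1}$. Metric projections are the proximal mappings of indicator functions. The *reflected* mapping $2J-I$ is nonexpansive. Using $J$ with weight $w$ in (1.1) is the same as using $2J-I$ with weight $w/2$, so the next theorem covers both under- and overrelaxation.

**Theorem 2.1.** *Let $\Delta>0$. Consider all $N$, all families $T_j:H\to H$ with a common fixed point $x^*$, all $x$ with $\|x-x^*\|\le1$, and all $\lambda,\mu\in(0,1)^N$ such that*
$$\max_j\Big|\log\frac{\lambda_j}{1-\lambda_j}-\log\frac{\mu_j}{1-\mu_j}\Big|\le\Delta. \tag{2.1}$$
*The supremum of $\|K_\lambda x-K_\mu x\|$ equals*

(i) *$2\tanh(\Delta/4)$ over reflected projections onto closed convex sets;*

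(ii) *$2\sqrt{\tanh(\Delta/2)}$ over reflected proximal mappings;*

(iii) *$2$ over all nonexpansive mappings.*

*Proof.* Let $x^*=0$. Put $c=\cosh(\Delta/2)$ in case (i) and $c=e^\Delta$ in case (ii). We first show that, for all $x,y\in H$,
$$\|K_\lambda x-K_\mu y\|^2\le\|x-y\|^2+(c-1)\big(\|x\|^2-\|K_\lambda x\|^2+\|y\|^2-\|K_\mu y\|^2\big). \tag{2.2}$$
This inequality telescopes, so it suffices to treat one factor $2J-I$ with scalar weights $\lambda,\mu$.

The point $0$ minimizes $g$, and we normalize $g(0)=0$. Put
$$r=x-Jx,\qquad r'=y-Jy,\qquad a=g(Jx),\qquad a'=g(Jy).$$
Then $a,a'\ge0$, and both vanish in case (i). Since $r\in\partial g(Jx)$ and $r'\in\partial g(Jy)$,
$$\langle r,Jx\rangle\ge a,\quad\langle r',Jy\rangle\ge a',\quad\langle r,Jx-Jy\rangle\ge a-a',\quad\langle r',Jy-Jx\rangle\ge a'-a.$$
The new points are $x_+=x-2\lambda r$ and $y_+=y-2\mu r'$. With $G=4\lambda(1-\lambda)\|r\|^2$ and $G'=4\mu(1-\mu)\|r'\|^2$, expansion gives
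$$\|x\|^2-\|x_+\|^2\ge G+4\lambda a,\qquad\|y\|^2-\|y_+\|^2\ge G'+4\mu a',$$
$$\|x_+-y_+\|^2\le\|x-y\|^2-G-G'+4(\lambda+\mu-2\lambda\mu)\langle r,r'\rangle-4(\lambda-\mu)(a-a').$$
By (2.1),
$$0\le\lambda(1-\mu)+\mu(1-\lambda)\le2\cosh(\Delta/2)\sqrt{\lambda(1-\lambda)\mu(1-\mu)}.$$
Thus the term containing $\langle r,r'\rangle$ is at most $\cosh(\Delta/2)(G+G')$. Both $\lambda/\mu$ and $\mu/\lambda$ are at most $e^\Delta$, so the last term is at most $(e^\Delta-1)(4\lambda a+4\mu a')$. This proves (2.2).

Now take $y=x$ with $\|x\|\le1$, and let $d=\|K_\lambda x-K_\mu x\|$. Since $\|K_\lambda x\|^2+\|K_\mu x\|^2\ge d^2/2$, we obtain $d^2\le(c-1)(2-d^2/2)$. That is, $d^2\le4(c-1)/(c+1)$, which gives the upper bounds in (i) and (ii).

Equality in (i) holds for $N=1$, $J=0$, $\|x\|=1$ and weights with log-odds $\pm\Delta/2$. Part (iii) follows from Lemma 1.3(ii) with two fixed distinct weights.

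It remains to prove the lower bound in (ii). We work in a plane in $H$. Fix $0<w<w'<1$, a number $b>0$ with $b^2<(w'-w)/(w'+w)$, and $0<t_0<\pi/4$. For $t\in[t_0,\pi/2-t_0]$, define
$$\xi(t)=\big(\cos t,\ b(\sin t-\sin t_0)\big),\qquad u(t)=\Big(\frac{-\sin t}{w'+w},\ \frac{b\cos t}{w'-w}\Big).$$
Let a bar denote reflection in the first axis. Then
$$\dot\xi=w'u+w\bar u,\qquad\dot{\bar\xi}=wu+w'\bar u. \tag{2.3}$$
Each inner product of $\xi(t)$ or $\bar\xi(t)$ with $u(t)$ or $\bar u(t)$ is at most
$$\sin t\cos t\Big(\frac{b^2}{w'-w}-\frac1{w'+w}\Big), \tag{2.4}$$
which is negative and bounded away from zero.

For $h>0$ and a vector $u$, let $R_u$ be the reflected proximal mapping of $y\mapsto\max\{0,-h\langle y,u\rangle/2\}$. It fixes $0$, and
$$R_uy=y+hu\quad\text{whenever}\quad\langle y,u\rangle\le-h\|u\|^2/2. \tag{2.5}$$
Divide the interval into pieces of length $h$. For each successive left endpoint $t$, use the two factors $R_{u(t)},R_{\bar u(t)}$, with weights $(w',w)$ in $\lambda$ and $(w,w')$ in $\mu$. Start at $x=\xi(t_0)=\bar\xi(t_0)$.

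If every factor is replaced by the translation in (2.5), the two orbits are Riemann sums. By (2.3), they converge uniformly to $\xi$ and $\bar\xi$ as $h\to0$. By (2.4), for small $h$ they satisfy the condition in (2.5) at every step, so they are the true orbits. Therefore
$$\|K_\lambda x-K_\mu x\|\to2b(\cos t_0-\sin t_0).$$
Letting $t_0\to0$ and increasing $b$, we see that the supremum over vectors with entries in $\{w,w'\}$ is at least
$$2\sqrt{(w'-w)/(w'+w)}. \tag{2.6}$$
Finally, let $w\to0$ while the log-odds of $w$ and $w'$ differ by $\Delta$. Then $w'/w\to e^\Delta$, and (2.6) tends to $2\sqrt{\tanh(\Delta/2)}$. □

For general nonexpansive mappings, the Lipschitz constant with respect to the weights is determined by the modulus of convexity.

**Theorem 2.2.** *Put $\varepsilon_N=\sup\{\varepsilon\in[0,2]:\delta_X(\varepsilon)<1/(8N)\}$.*

(i) *For $0<\tau\le1/(4N)$,*
$$\tfrac1{40}N\varepsilon_N\tau\le\sup\{\Omega_X(\lambda,\mu):\lambda,\mu\in[\tfrac14,\tfrac34]^N,\ \|\lambda-\mu\|_\infty\le\tau\}\le17N\varepsilon_N\tau.$$

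(ii) *For $1<p<\infty$, we have $\omega_{X,p}(t)=O(t)$ if and only if $\delta_X$ is of power type $p'$.*

(iii) *If $X$ is not uniformly convex, then $\inf_t\omega_{X,p}(t)>0$ for every $p>1$.*

*Proof.* (i) If $\varepsilon_N<\varepsilon\le2$, monotonicity of $\delta_X(r)/r$ gives $r\le\varepsilon+8N\varepsilon\,\delta_X(r)$ on $[0,2]$. Lemma 1.1(ii) then gives $\sum r_j\le17N\varepsilon$, and Lemma 1.1(i) gives the upper bound. If $\varepsilon_N=2$, use $r_j\le2$.

For the lower bound, let $0<\varepsilon<\varepsilon_N$, $\eta=1/(8N)$ and $\kappa=1-2\eta$. Choose $e,v$ with
$$\|e\pm v\|=1,\qquad\|v\|\ge\varepsilon/2,\qquad\|e\|\ge1-\eta.$$
These vectors are independent. Let $C$ be their span, and write $(s,t)$ for $se+tv$. Convexity gives $\|e+tv\|\ge1$ for $|t|\ge1$. For $|t|\le1$ it gives $\|e+tv\|\ge2\|e\|-\|e-tv\|\ge\kappa$. Hence
$$\|(s,t)\|\ge\kappa|s|. \tag{2.7}$$
Define
$$T_+(s,t)=\kappa\big(s,\min\{t+\tfrac14,s\}\big),\qquad T_-(s,t)=\kappa\big(s,\max\{t-\tfrac14,-s\}\big).$$
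Both are continuous, piecewise affine, and fix $0$. Their linear parts are $\kappa I$ and $(s,t)\mapsto\kappa s(e\pm v)$, so they are nonexpansive by (2.7).

Use $T_+$ and $T_-$ alternately, with signs $\sigma_j=(-1)^{j+1}$. Take $x=(1,0)$, $\mu_j=1/2$ and $\lambda_j=1/2+\sigma_j\tau$. Along both orbits $s\ge\kappa^N\ge3/4$. Therefore, while $|t|\le1/2$, step $j$ with weight $w$ replaces $t$ by $(1-2\eta w)t+\sigma_jw\kappa/4$.

Along the $\mu$-orbit this produces alternating sums $t_j'$ with $|t'_j|\le1/8$. If $t_j$ is the second coordinate of the $\lambda$-orbit, then $D_j=t_j-t_j'$ satisfies
$$D_j=(1-2\eta\lambda_j)D_{j-1}+\tau\big(\kappa/4-2\eta\sigma_jt_{j-1}'\big).$$
The last bracket lies in $[5/32,1/4]$. Inductively $0\le D_j\le1/16$, so the condition $|t|\le1/2$ persists. Also $D_N\ge\frac34\cdot\frac5{32}N\tau$.

For $y=K_\lambda x-K_\mu x$, (2.7) gives $D_N\|v\|\le(1+1/\kappa)\|y\|\le\frac73\|y\|$. Thus $\|y\|\ge\frac{45}{1792}N\varepsilon\tau\ge N\varepsilon\tau/40$.

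(ii) Power type $p'$ bounds $\sum r_j^{p'}$ by Lemma 1.1(ii), and Hölder's inequality gives sufficiency. Conversely, suppose that $\omega_{X,p}(t)\le Lt$. Since $\|\lambda-\mu\|_p\le N^{1/p}\tau$, part (i) gives $\varepsilon_N\le40LN^{-1/p'}$. For $0<\varepsilon\le2$, take $N=\lfloor(40L/\varepsilon)^{p'}\rfloor+1$. Then $\varepsilon>\varepsilon_N$, so $\delta_X(\varepsilon)\ge1/(8N)\ge c\varepsilon^{p'}$.

(iii) Here $\inf_N\varepsilon_N>0$. Apply (i) with $\tau=1/(4N)$ and note that $N^{1/p}\tau\to0$. □

The next theorem treats each pair of weight vectors separately and allows the values $0$ and $1$.

**Theorem 2.3.** *For all $N$ and all $\lambda,\mu\in[0,1]^N$,*
$$\tfrac18V(\lambda,\mu)\le\Omega_H(\lambda,\mu)\le16\,V(\lambda,\mu).$$
*The lower bound holds in every infinite-dimensional Banach space. An upper bound $\Omega_X\le LV$, with $L$ independent of $N,\lambda,\mu$, holds if and only if $\delta_X$ is of power type $2$.*

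*Proof.* Lemmas 1.2 and 1.3(i) give the lower bound in $H$. By Dvoretzky's theorem [14], an infinite-dimensional $X$ contains, for every $\eta>0$, a plane that is $(1+\eta)$-isomorphic to the Euclidean plane. On it, use the same rotations and initial point, each divided by $1+\eta$, and let $\eta\to0$.

Suppose that $\delta_X(\varepsilon)\ge c\varepsilon^2$. Apply Lemma 1.1 to the orbit with weights $m=(\lambda+\mu)/2$, comparing it with both $\lambda$ and $\mu$. We get
$$\|K_\lambda x-K_\mu x\|\le\sum d_jr_j,\qquad r_j\le2,\qquad\sum v_jr_j^2\le\frac1{2c}.$$
Put $L_0=\max\{2,(2c)^{-1/2}\}$. Then $(r_j/L_0)$ is admissible in (1.5), so $\Omega_X\le L_0\bar\rho\le8L_0V$ by Lemma 1.3(i). In $H$ we may take $c=1/8$, which gives $L_0=2$.

Conversely, $\Omega_X\le LV$ implies $\omega_{X,2}(t)\le5Lt$ by Lemma 1.2. Now apply Theorem 2.2(ii). □

Thus the linear bound fails in $L_q$ for $q>2$. Total variation nevertheless still decides when two $K$-mappings are uniformly close.

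**Theorem 2.4.** *Let $X$ be an infinite-dimensional $L_q$ space, $1<q<\infty$.*

(i) *For $1\le p\le2$, the function $\omega_{X,p}(t)$ lies between two positive multiples of $t^{\min\{1,p'/q\}}$, with constants depending only on $p$ and $q$. For $p>2$, it is identically $2$.*

(ii) *For all $N$ and all weights in $[0,1]$, we have $V/8\le\Omega_X\le L_qV^{\min\{1,2/q\}}$ for a constant $L_q$. The exponent cannot be increased.*

*Proof.* For $p>2$, use Lemma 1.3(ii) with $w_N=1/2$ and $w_N'=1/2+tN^{-1/p}/2$, and transfer the example to $X$ as above. The case $p=1$ follows from Lemma 1.1(i). All other cases with exponent $1$ follow from Theorems 2.2 and 2.3.

Assume from now on that $q>2$ and $2\le r:=p'\le q$. Constants $c_k>0$ depend only on $p$ and $q$. Suppose that $g_j=\min\{\lambda_j(1-\lambda_j),\mu_j(1-\mu_j)\}$ is positive whenever $d_j>0$. We claim that
$$\Omega_X(\lambda,\mu)\le c_0\theta^{r/q},\qquad\text{where}\quad\theta^p=\sum_{d_j>0}d_j^pg_j^{1-p}. \tag{2.8}$$

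Put $\Theta(s,t)=(|s|+|t|)^{q-2}t^2$. We need two scalar inequalities, both for $0\le w\le1$. The first is
$$(1-w)|s|^q+w|s+t|^q-|s+wt|^q\ge c_1w(1-w)\Theta(s,t). \tag{2.9}$$
The left side is concave in $w$ and vanishes at the endpoints, so it suffices to consider $w=1/2$. By homogeneity take $t=1$. The left side is then continuous and positive in $s$, and it is asymptotic to $q(q-1)|s|^{q-2}/8$ at infinity. This proves (2.9).

The second inequality concerns $\xi=x-x'$ and $\zeta=\xi+w(u-u')$:
$$\Theta(\zeta,u')\le c_2\big[\Theta(x,u)+\Theta(x',u')+\Theta(\xi,u-u')\big]. \tag{2.10}$$
The left side is at most a constant times $|\xi|^{q-2}u'^2+|u-u'|^q+|u'|^q$, and only the first term needs attention. If $|\xi|\le2|x'|$, it is controlled by $\Theta(x',u')$. Otherwise $|\xi|\le2|x|$, and we use $u'^2\le2u^2+2(u-u')^2$. This proves (2.10).

Let $x_j,x'_j$ be the two orbits of a point in the unit ball, and set
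$$E_j=\|x_j-x_j'\|^q,\qquad\ell_j=\|x_{j-1}\|^q-\|x_j\|^q+\|x'_{j-1}\|^q-\|x'_j\|^q.$$
Then $E_0=0$, $\ell_j\ge0$ and $\sum\ell_j\le2$. If $d_j=0$, then $E_j\le E_{j-1}$.

If $d_j>0$, take
$$x=x_{j-1},\quad x'=x'_{j-1},\quad u=T_jx-x,\quad u'=T_jx'-x',\quad w=\lambda_j.$$
Then $x_j-x_j'=\zeta+(\lambda_j-\mu_j)u'$ and $Z:=\|\zeta\|^q\le E_{j-1}$. Nonexpansiveness gives $\|x+u\|\le\|x\|$, $\|x'+u'\|\le\|x'\|$ and $\|\xi+u-u'\|\le\|\xi\|$. Integrate (2.9) for these three pairs, with weights $\lambda_j,\mu_j,\lambda_j$, and apply (2.10). The result is
$$g_j\int\Theta(\zeta,u')\le c_3(\ell_j+E_{j-1}-Z). \tag{2.11}$$

Put $b_j=d_j^pg_j^{1-p}/\theta^p$, so that $\sum b_j=1$. Young's inequality and $2\le r\le q$ give, pointwise,
$$d_j|\zeta|^{q-1}|u'|\le b_j|\zeta|^q+\theta^rg_j|\zeta|^{q-r}|u'|^r\le b_j|\zeta|^q+\theta^rg_j\Theta(\zeta,u').$$
Since $b_j\le1$, we also have $d_j^q\le d_j^r\le\theta^rg_j$. Insert these bounds in
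$$|x_j-x_j'|^q\le|\zeta|^q+c_4\big(d_j|\zeta|^{q-1}|u'|+d_j^q|u'|^q\big),$$
integrate, and use (2.11). This yields
$$E_j\le Z+c_4b_jE_{j-1}+c_5\theta^r(\ell_j+E_{j-1}-Z).$$
If $c_5\theta^r\le1$, then $E_j\le(1+c_4b_j)E_{j-1}+c_5\theta^r\ell_j$, and so $E_N\le2c_5e^{c_4}\theta^r$. Otherwise (2.8) follows from $\Omega_X\le2$. The claim is proved.

For weights in $[1/4,3/4]$, (2.8) is the upper bound in (i). For the lower bound, the unit vectors $((1-(\varepsilon/2)^q)^{1/q},\pm\varepsilon/2)$ in $\ell_q^2\subset X$ show that $\delta_X(\varepsilon)\le(\varepsilon/2)^q$. Hence $\varepsilon_N\ge2(8N)^{-1/q}$. Apply Theorem 2.2(i) with $N=\lceil t^{-r}\rceil$ and $\tau=1/(4N)$. Then $N^{1/p}\tau\le t$, and $\omega_{X,p}(t)\ge\varepsilon_N/160\ge c_6t^{r/q}$.

For (ii), recall that $\bar\rho\le8V$, so we may assume $\rho\le1$. Take $D$ from Lemma 1.2, and let $\nu$ agree with $\mu$ on $D$ and with $\lambda$ elsewhere. Lemma 1.1 gives $\Omega_X(\lambda,\nu)\le2\rho$. Outside $D$ we have $d_j\le v_j$, hence $g_j\ge v_j/2$. Thus (2.8) with $p=2$ gives $\Omega_X(\nu,\mu)\le c_0(2\rho^2)^{1/q}$, and the upper bound follows. A larger exponent would contradict (i) with $p=2$, by Lemma 1.2. □

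The Hölder estimates of Theorem 2.4 do not follow from the modulus of convexity alone.

**Theorem 2.5.**

(i) *For every $2\le q<\infty$, there is a space $X$ isomorphic to $\ell_q$, with $\delta_X$ of power type $q$, such that $\omega_{X,p}(t)\ge1/160$ for all $p>q'$ and all $t$.*

(ii) *There is a uniformly convex space $X$ isomorphic to $\ell_2$ such that $\omega_{X,p}(t)\ge1/160$ for all $p>1$ and all $t$.*

*Proof.* Let $n\ge4$ and $M\ge n^{q-1}$ be integers, and put $\eta=n^{q-1}/(4M)$. Let $X_n$ be $\mathbb R^3$ with the norm
$$\|(s,t,z)\|_n^q=|s|^q+|z|^q+\big(|z|+\max\{|t|,|s|/n\}\big)^q+\eta|t|^q.$$
With $\kappa=1-\eta n^{-q}=1-1/(4Mn)$ and $h=1/(12n)$, define
$$\begin{aligned}T_+(s,t,z)&=(\kappa s,\ \min\{t+h,s/n\},\ z),\\ T_-(s,t,z)&=(\kappa s,\ \max\{t-h,-s/n\},\ z),\\ S(s,t,z)&=(1-1/n)(s,\ 0,\ z+t/2).\end{aligned}$$
All three fix $0$. The first two will create a small discrepancy in $t$, and $S$ will accumulate it in $z$.

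Suppose that two points differ by $(s,t,z)$. The middle coordinates of their images under $T_\pm$ differ by at most $m=\max\{|t|,|s|/n\}$, and
$$|\kappa s|^q+\eta m^q\le|s|^q+\eta|t|^q.$$
So $T_\pm$ are nonexpansive. Next, define $\|(s,t,z)\|_*^q=|s|^q+|z|^q+(|z|+|t|)^q$. Convexity gives $2|z+t/2|^q\le|z|^q+|z+t|^q$, and hence
$$\|(s,0,z+t/2)\|_n\le(1+\tfrac1n)\|(s,0,z+t/2)\|_*\le(1+\tfrac1n)\|(s,t,z)\|_n.$$
Thus $S$ is nonexpansive too.

A block consists of $M$ repetitions of $T_+,T_-$, followed by $S$. Use $n$ blocks and start at $x=(1,0,0)$. Let all weights be $1/2$, except that $\lambda_j=1/2+1/M$ at each $T_+$. Along both orbits,
$$s\ge\kappa^{2Mn}\Big(1-\frac1{2n}\Big)^n\ge\frac14,$$
so $s/n\ge3h$.

In the $\mu$-orbit each pair $T_+,T_-$ returns $t$ to $0$, and $z$ stays $0$. In the $\lambda$-orbit, suppose that a block starts with $t\in[0,h]$. Each pair then adds $h/M$ to $t$, since $t+h\le3h$ whenever $T_+$ is applied and $t\ge0$ throughout. The orbit reaches $S$ with $t\in[h,2h]$. That step halves $t$, which continues the induction, and replaces $z$ by $(1-\frac1{2n})z+(1-\frac1n)\frac t4$.

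At the end, $z\ge n\cdot\frac12\cdot\frac34\cdot\frac h4=\frac1{128}$. Since $\|x\|_n\le5/4$, rescaling gives
$$\Omega_{X_n}(\lambda,\mu)\ge\frac1{160},\qquad\|\lambda-\mu\|_p^p=nM^{1-p}\quad(p<\infty). \tag{2.12}$$
Let $X$ be the $\ell_q$-sum of the spaces $X_n$. Their norms are uniformly equivalent to that of $\ell_q^3$, so $X$ is isomorphic to $\ell_q$. It suffices to treat finite $p$.

For (i), take $M=\lceil n^{q-1}\rceil$. Then $nM^{1-p}\to0$ for $p>q'$. Also $\eta\ge1/8$, so $\|\cdot\|_X^q-\frac18\|\cdot\|_q^q$ is convex. Clarkson's inequality gives
$$\Big\|\frac{u+w}2\Big\|_X^q\le\frac{\|u\|_X^q+\|w\|_X^q}2-\frac18\Big\|\frac{u-w}2\Big\|_q^q.$$
Hence $\delta_X$ is of power type $q$.

For (ii), take $q=2$ and $M=2^n$. Then $nM^{1-p}\to0$ for every $p>1$. The norms $\|\cdot\|_n$ are strictly convex and converge, uniformly on bounded subsets of $\mathbb R^3$, to the strictly convex norm $\|\cdot\|_*$. Compactness gives $\inf_n\delta_{X_n}(\varepsilon)>0$ for each $\varepsilon>0$. By Day's theorem [15], an $\ell_2$-sum of spaces with this property is uniformly convex. □

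We finish by applying the Hilbert space estimates to (1.2). A direct use of (1.3) tolerates weight errors of order $\alpha_n$ in $\ell_1$. Much larger errors are in fact harmless.

**Corollary 2.6.** *Let $C\subset H$ be closed and convex, and let $T_1,\dots,T_N:C\to C$ be nonexpansive with a common fixed point $x^*$. Let $f:C\to C$ be a contraction with constant $\alpha$, and let $A$ be bounded and self-adjoint with $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$. Assume that $0<\gamma<\bar\gamma/\alpha$, $0<\alpha_n\le\|A\|^{-1}$ and $\beta_n\in[0,1]$. Let $\{x_n\}$ and $\{x'_n\}$ be generated by (1.2) from the same point, with weights $\lambda^{(n)},\mu^{(n)}\in[a,b]^N$, where $0<a\le b<1$.*

*There is a constant $L$, depending only on $a,b,\bar\gamma,\gamma\alpha,\|x_0-x^*\|$ and $\|\gamma f(x^*)-Ax^*\|$, with the following properties for $0<\eta\le1$.*

(i) *If $\|\lambda^{(n)}-\mu^{(n)}\|_2\le\eta\,\alpha_n^{1/2}$ for all $n$, then $\sup_n\|x_n-x'_n\|\le L\eta$.*

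(ii) *If the $T_j$ are restrictions of proximal mappings and $\|\lambda^{(n)}-\mu^{(n)}\|_\infty\le\eta$ for all $n$, then $\sup_n\|x_n-x_n'\|\le L\eta^{1/2}$. For metric projections, the bound is $L\eta$.*

*Already for $[a,b]=[1/4,3/4]$, the exponent $1/2$ cannot be lowered in (i), or raised for proximal mappings in (ii).*

*Proof.* Put $\kappa=\bar\gamma-\gamma\alpha$ and $R=\max\{\|x_0-x^*\|,\|\gamma f(x^*)-Ax^*\|/\kappa\}$. We have $\|I-\alpha_nA\|\le1-\alpha_n\bar\gamma$. As in [4], induction gives $\|y_n-x^*\|\le\|x_n-x^*\|\le R$ and
$$\|x_{n+1}-x^*\|\le(1-\alpha_n\bar\gamma)\|y_n-x^*\|+\alpha_n\bar\gamma R.$$
Set $D_n=\|x_n-x^*\|^2$ and $\ell_n=(1-\beta_n)(D_n-\|K_{\lambda^{(n)}}x_n-x^*\|^2)$. Then
$$0\le\ell_n\le D_n-\|y_n-x^*\|^2\le D_n-D_{n+1}+2\bar\gamma R^2\alpha_n, \tag{2.13}$$
and the same holds for the primed sequence.

Let $e_n=\|x_n-x_n'\|$, so that $e_{n+1}\le\alpha_n\gamma\alpha e_n+(1-\alpha_n\bar\gamma)\|y_n-y_n'\|$. We show that, for a suitable $\theta$,
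$$e_{n+1}^2\le(1-\kappa\alpha_n)e_n^2+\theta(\ell_n+\ell_n'). \tag{2.14}$$

In case (i), Lemma 1.1(i) and (iii) give
$$e_{n+1}\le(1-\kappa\alpha_n)e_n+\eta\sqrt{\frac{\alpha_n\ell_n}{a(1-b)}}.$$
Convexity of the square yields (2.14) with $\theta=\eta^2/(\kappa a(1-b))$.

In case (ii), the halved weights satisfy (2.1) with $\Delta=2\eta/a$. By (2.2), $\|y_n-y_n'\|^2\le e_n^2+(c-1)(\ell_n+\ell_n')$. Hence (2.14) holds with $\theta=c-1$. This is $O(\eta)$ for proximal mappings and $O(\eta^2)$ for projections.

By (2.13) and (2.14), the quantity $W_n=e_n^2+\theta(D_n+D_n')$ satisfies
$$W_{n+1}\le(1-\kappa\alpha_n)W_n+6\theta\bar\gamma R^2\alpha_n,\qquad W_0\le2\theta R^2.$$
Therefore $e_n^2\le6\theta\bar\gamma R^2/\kappa$ for all $n$, which proves the estimates.

For sharpness, take $C=H=\mathbb C$, $A=I$, $f=0$, $\gamma=1$ and $\beta_n=1/2$. In (ii), take $\alpha_0=1/2$ and use the example giving (2.6). It shows that $\|x_1-x_1'\|$ can be of order $\eta^{1/2}$.

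In (i), fix $0\le s<1/2$ and $0<\eta\le1/4$, and let $N=1$ and $x_0=1$. For $n<M$, take $\alpha_n=1/M$ and the weights $1/2$ and $1/2+\eta M^{-s}$. Afterwards use equal weights. The effective weights in $y_n$ differ by $\eta M^{-s}/2$ for $n<M$, so Lemma 1.3(ii) provides rotations $T_1$ for which $\|x_M-x_M'\|\to2/e$ as $M\to\infty$. The limit does not depend on $\eta$, so $\alpha_n^{1/2}$ cannot be replaced by $\alpha_n^s$. □
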